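# Estimated weights can beat exact weights in particle filtering with a Cox process observation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear Gaussian diffusion is observed through a Cox process, the weights of a particle filter contain a path integral, which is commonly replaced by a Poisson estimate. We ask how much variance this replacement costs, and find that under systematic resampling it can save an unbounded factor. With $N$ particles, time step $\Delta$ and the particles shuffled before resampling, exact weights give the likelihood estimate a relative variance of order $\min\{1/(N\Delta),N^{-1/2}\}$. We identify the leading term. When $N\Delta\to\infty$, the Poisson estimate of Jin, Singh and Chopin strictly lowers this term, and the fewer Poisson points it uses, the larger the gain. A much noisier Poisson estimate gives $\mathcal O(1/N)$ uniformly in $\Delta$. The reversal survives when the particles are not shuffled between observations: in one dimension and for small $\Delta$, exact weights then lose a factor of at least $N^{1/3}$, up to logarithms.

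## 1. Introduction

### 1.1 Background

A Cox process driven by a diffusion is a standard model for event times, such as photon arrivals in fluorescence microscopy. Its likelihood involves $\exp(-\int\lambda(X_s)ds)$, so the weights of the corresponding particle filter cannot be evaluated. The Poisson estimator [1] supplies unbiased substitutes, which leads to the random-weight filters of [7]. Jin, Singh and Chopin [12] apply a locally centred Poisson estimator on steps of length $\Delta$, and show that negative values become exponentially rare as $\Delta$ decreases.

The noise in such weights is regarded as the price of removing discretisation bias. For multinomial resampling this is justified, since the noise adds a non-negative term to the asymptotic variance [7, 13]. The Bernoulli race filter [14] was designed to avoid this loss by resampling from the exact weights.

Multinomial resampling degenerates as $\Delta\to0$, however, and the error analysis in [12, Section 5.1] appeals to systematic resampling. It rests on the empirical law that the relative variance is $c_1/N$, with $c_1$ independent of $\Delta$. Little theory is available for this scheme. It can fail for particular orderings of the particles [6, 9]. Chopin, Singh, Soto and Vihola [3] obtain a limit as $\Delta\to0$ for fixed $N$, after a partial sorting of the weights, but do not determine how its variance depends on $N$. Flenghi and Jourdain [8] let $N\to\infty$ for one step of the related stratified scheme. Systematic sampling from a shuffled list goes back to survey sampling [11], and shuffling is suggested in [6] as a remedy for bad orderings.

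### 1.2 Contributions

Suppose the exact weights were available at no cost. Should one use them? We show that with systematic resampling the answer can be no.

Our first contribution is the leading term of the variance for shuffled particles, as $N\to\infty$ and $\Delta\to0$ jointly (Theorem 2). The noise of the estimator of [12] enters this term only as a benefit (Corollary 3).

Our second contribution is that the gain can be of a larger order. The original Poisson estimator attains relative variance $\mathcal O(1/N)$ (Theorem 4). Replacing it by its conditional expectation, which is the exact weight, multiplies the variance by at least a constant times $\min\{1/\Delta,\sqrt N\}$. Theorem 5 shows that the loss is also unbounded when offspring keep the order of their parents.

Section 2 presents the model and Section 3 the filters. The results are in Section 4 and a worked example is in Section 5. Proofs are in the Appendix.

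## 2. Problem Formulation

### 2.1 Notation

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $N$ or on $\Delta\le1$. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$. On $\mathbb R^N$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. For a function $f$, $\|f\|_{BL}$ is the sum of its supremum norm and its Lipschitz constant.

### 2.2 Hidden Markov Model Formulation

The latent process takes values in $\mathbb R^d$ and solves
$$dX_t=(b_0+b_1X_t)\,dt+dB_t,\qquad X_0=x_0,$$
where $B$ is a standard Brownian motion. We observe arrival times $0<t_1<\dots<t_{n_p}<T$, $n_p\ge0$, generated with intensity $\lambda(X_t)$, and marks $y_j$ with density $g(\cdot\mid X_{t_j})$. The data are fixed throughout.

Put $G_j(x)=\lambda(x)g(y_j\mid x)$. We assume that $\lambda$ and the $G_j$ are positive, bounded and $C^2$ with bounded first and second derivatives, and that $\lambda$ is not constant. Define
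$$\gamma_t(f)=\mathbb E\Big\{f(X_t)\,e^{-\int_0^t\lambda(X_s)ds}\prod_{t_j\le t}G_j(X_{t_j})\Big\},$$
$$h_t(x)=\mathbb E\Big\{e^{-\int_t^T\lambda(X_s)ds}\prod_{t_j>t}G_j(X_{t_j})\,\Big|\,X_t=x\Big\}.$$
The likelihood is $\mathcal L=\gamma_t(h_t)$ for every $t$, and the filtering law is $\pi_t=\gamma_t/\gamma_t(1)$. The smoothed intensity minus the filtered intensity is
$$c_t=\frac{\gamma_t(\lambda h_t)}{\mathcal L}-\pi_t(\lambda)=\frac{\gamma_t(1)}{\mathcal L}\operatorname{Cov}_{\pi_t}(\lambda,h_t).\tag{1}$$

## 3. Particle filtering

As in [12], the grid $0=s_0<\dots<s_m=T$ advances by $\Delta$, with a shorter step whenever this is needed to land on an arrival time or on $T$. Step $k$ is *regular* if it has length $\Delta$ and $s_k$ is not an arrival time. At most $n_p+1$ steps are irregular.

We compare three weights for step $k$:
$$E_k^{\rm ex}=\mathbb E\Big\{e^{-\int_{s_{k-1}}^{s_k}\lambda(X_s)ds}\,\Big|\,X_{s_{k-1}},X_{s_k}\Big\},$$
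$$E_k^{\rm loc}=e^{-(s_k-s_{k-1})\lambda(X_{s_{k-1}})}\Big[\prod_{\tau}\Big(1+\frac{\lambda(X_{s_{k-1}})-\lambda(X_\tau)}{l}\Big)\Big]^+,$$
$$E_k^{\rm cr}=\prod_\tau\Big(1-\frac{\lambda(X_\tau)}{\Lambda}\Big).$$
The products run over an independent Poisson process on $(s_{k-1},s_k]$. Its rate is a constant $l>0$ for the *local* weight and a constant $\Lambda>\sup\lambda$ for the *crude* weight.

The local weight is that of [12], with their choice $\eta=\Delta l$ of the mean number of points. They take for $l$ an estimated Lipschitz constant, whereas here $l$ is any fixed number. The crude weight is the estimator of [1].

Given the endpoints, the mean of $E_k^{\rm cr}$ is the *exact* weight $E_k^{\rm ex}$. The same is true of $E_k^{\rm loc}$ if $l\ge\sup\lambda$. For smaller $l$, the bias due to the positive part is smaller than every power of $\Delta$ (Proposition 6).

All particles start at $x_0$. At step $k$, particle $i$ moves from $\tilde X_{k-1}^i$ to $X_k^i$ and receives the weight $W_i=E_k$, multiplied by $G_j(X_k^i)$ if $s_k=t_j$. With $\bar W$ the mean weight, set
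$$\hat{\mathcal L}_k=\hat{\mathcal L}_{k-1}\bar W,\qquad \epsilon_i=W_i/\bar W-1,\qquad S_i=\epsilon_1+\dots+\epsilon_i,$$
where $\hat{\mathcal L}_0=1$, and $\epsilon=0$ if $\bar W=0$. Systematic resampling draws one $U\sim\mathcal U(0,1)$ and gives particle $i$ exactly $1+Y_i$ offspring, where
$$Y_i=\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor.\tag{2}$$
The offspring are the $\tilde X_k^i$. Note that $\sum_iY_i=0$, and that $Y_i\in\{\lfloor\epsilon_i\rfloor,\lceil\epsilon_i\rceil\}$ has mean $\epsilon_i$.

The order of the particles matters in (2), and we consider two versions.

* **Shuffled.** The particles are permuted uniformly at random before every resampling.
* **Plain.** Offspring keep the order of their parents, and a permutation is made only at the $n_p$ arrival times.

For $n_p=0$ the plain version is the textbook algorithm. Its permutations at arrival times are needed only for the upper bound in Theorem 4(b).

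We measure performance by $\mathrm{rVar}=\operatorname{Var}(\hat{\mathcal L}_m)/\mathcal L^2$, with a superscript for the choice of weight.

## 4. Exact Weights versus Poisson Weights

### 4.1 One resampling step

When the weights are nearly equal, a particle is killed or duplicated each time the walk $S_i+U$ crosses an integer. Few particles are affected, so one might expect little variance. But a slowly moving walk crosses a level many times in a row and then stays away from it for long. The amount of selection is therefore correct on average and yet very variable. The effect is measured by
$$H(\rho)=\sum_{r\in\mathbb Z\setminus\{0\}}\int_0^1e^{-2\pi^2r^2\rho^2u(1-u)}\,du,\qquad\rho>0.$$
This function is continuous and strictly decreasing. By dominated convergence,
$$H(\rho)\sim\frac{\sqrt{\pi/2}}{\rho}\quad(\rho\to0),\qquad H(\rho)\sim\frac1{3\rho^2}\quad(\rho\to\infty).\tag{3}$$

**Lemma 1.** *Fix $\varphi,\epsilon\in\mathbb R^N$ with $\sum_i\epsilon_i=0$ and $\rho=\|\epsilon\|>0$, and put $a=\min(1,\rho)$. Let $V$ be the variance of $\sum_iY_i\varphi_i$ under shuffled systematic resampling. Then*
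$$V\le Ca\|\varphi\|^2.\tag{4}$$
*If moreover $\max_i|\varphi_i|\le1$ and $\beta^2=\sum_i\epsilon_i^4/(a\rho)^2$, then*
$$\big|V-\langle\varphi,\epsilon\rangle^2H(\rho)\big|\le C\beta^{1/3}Na.\tag{5}$$
*The constant $C$ is universal.*

*Proof.* See Appendix B. ∎

Noise that is uncorrelated with $\varphi$ leaves $\langle\varphi,\epsilon\rangle$ essentially unchanged. It increases $\rho$, and so it decreases $H(\rho)$. This is analogous to dithering in signal quantisation [10].

### 4.2 The leading term of the variance

Set $q=0$ for exact weights and $q=|\nabla\lambda|^2/(2l)$ for local weights, and let
$$\sigma_t^2=\operatorname{Var}_{\pi_t}(\lambda)+\pi_t(q).$$

**Theorem 2.** *Consider the shuffled filter with exact or local weights. Let $N\to\infty$ and $\Delta\to0$, and for local weights assume also that $N\Delta\to\infty$. Then*
$$\mathrm{rVar}\sim\Delta\int_0^Tc_t^2\,H\big(\sigma_t\Delta\sqrt N\big)\,dt\;\asymp\;\min\Big\{\frac1{N\Delta},\frac1{\sqrt N}\Big\}.\tag{6}$$
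*In particular,*
$$\mathrm{rVar}\sim\frac1{3N\Delta}\int_0^T\frac{c_t^2}{\sigma_t^2}\,dt\quad\text{if }N\Delta^2\to\infty,\qquad \mathrm{rVar}\sim\sqrt{\frac\pi{2N}}\int_0^T\frac{c_t^2}{\sigma_t}\,dt\quad\text{if }N\Delta^2\to0.\tag{7}$$

*Proof.* See Appendix C. ∎

The Poisson noise appears in (6) only through $q$, and $H$ is decreasing.

**Corollary 3.** *For the shuffled filter, as $\Delta\to0$ and $N\Delta\to\infty$,*
$$\limsup\ \mathrm{rVar}^{\rm loc}/\mathrm{rVar}^{\rm ex}<1$$
*for every $l>0$ and every data set. This upper limit tends to zero as $l\downarrow0$.*

*Proof.* See Appendix C. ∎

### 4.3 A noisier estimate restores the Monte Carlo rate

Given the endpoints, a local weight has variance of order $\Delta^2$, and a crude weight has variance of order $\Delta$. By the usual criterion the crude weight is much the worst of the three. However, it equals one for most particles, so that selection is carried out by a few large weight changes.

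**Theorem 4.** *For all $N\geq1$ and $\Delta\le1$:*

*(a) the shuffled filter has $\mathrm{rVar}^{\rm cr}\le C/N$;*

*(b) the plain filter has $\mathrm{rVar}^{\rm cr}\le C(1/N+\Delta)$.*

*Proof.* See Appendix D. ∎

For the shuffled filter it follows that, however $N\to\infty$ and $\Delta\to0$, eventually
$$\mathrm{rVar}^{\rm ex}/\mathrm{rVar}^{\rm cr}\ge c\min\{1/\Delta,\sqrt N\}.$$
Both filters estimate $\mathcal L$ without bias.

### 4.4 Plain systematic resampling

Without shuffling, neighbouring particles are relatives, and the walk $S$ retains the errors of earlier resampling steps. Lemma 1 no longer applies, and we use a self-consistency argument. If the accumulated resampling variance is small, then $S$ has a small range. If $S$ has a small range, then selection comes in rare large bursts, and the resampling variance is large.

**Theorem 5.** *Let $d=1$ and $\lambda'(x_0)h_0'(x_0)\ne0$. For all sufficiently large $N$ and all $\Delta\le N^{-3/4}$, the plain filter satisfies*
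$$\mathrm{rVar}^{\rm ex}\ge cN^{-2/3}(\log N)^{-8/3}.$$
*The bound also holds if the particles are never permuted.*

*Proof.* See Appendix E. ∎

The condition says that the intensity and the likelihood both depend, to first order, on the initial position. For $\Delta\le1/N$, Theorems 4(b) and 5 give
$$\mathrm{rVar}^{\rm ex}/\mathrm{rVar}^{\rm cr}\ge cN^{1/3}(\log N)^{-8/3}.$$

### 4.5 Further comments

The Riemann weights of [12, Algorithm 1] obey the same estimates as the exact weights in Proposition 6(a)–(c), and their semigroup converges to the exact one. The proof of Theorem 2 therefore applies to them with $q=0$. So, for shuffled particles, the law $c_1/N$ does not hold uniformly in $\Delta$. If the bias has exact order $\Delta$, balancing its square against (6) at cost $\mathcal C=N/\Delta$ gives a relative mean squared error of order $\mathcal C^{-1/2}$, in place of the order $\mathcal C^{-2/3}$ implied by that law. This strengthens the case made in [12] against time discretisation.

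The poor behaviour of exact weights is caused by the resampling scheme. Under SSP resampling [9], the $Y_i$ have the same marginal laws, sum to zero and are negatively correlated. Hence $\sum_{i,j}|\operatorname{Cov}(Y_i,Y_j)|\le2\sum_i|\epsilon_i|$, and (8) below gives $\mathrm{rVar}^{\rm ex}\le C/N$.

## 5. A 1D example with exact calculation

Let $X$ be a Brownian motion started at zero, with $T=2$ and no arrivals. Take $\lambda(x)=R\{2+\tanh(x/R)\}$. Up to an additive constant, this is a bounded version of the affine intensity used in [12, Section 5.1]. It satisfies the assumptions of all our theorems.

The additive constant affects neither $c_t$ nor $\sigma_t$. As $R\to\infty$, $\pi_t$ tends to $\mathcal N(-t^2/2,t)$ and $h_t(x)/h_t(0)$ tends to $e^{-(2-t)x}$. Thus $c_t\to-t(2-t)$, and $\sigma_t^2$ tends to $t$ for exact weights and to $t+1/(2l)$ for local weights. By dominated convergence, the coefficient of $1/(N\Delta)$ in (7) has the following limits.

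| Weights | Coefficient |
|---|---|
| exact | $4/9\approx0.444$ |
| local, $l=1$ | $\tfrac13(\tfrac{25}{16}\log5-\tfrac74)\approx0.255$ |
| local, $l=1/4$ | $\tfrac13(64\log2-44)\approx0.120$ |

The choice $l=1$ is the Lipschitz constant, as recommended in [12]. It already removes about 43% of the leading term.

## 6. Conclusion

Under systematic resampling on a fine grid, a more accurate weight need not give a more accurate filter. For shuffled particles, with $\Delta\to0$ and $N\Delta\to\infty$, the three weights we compared rank in exactly the reverse order of their accuracy. For the plain filter we proved that the crude weight beats the exact one by an unbounded factor.

We have not proved an upper bound matching Theorem 5, and we make no claim about local weights in the plain filter. Unbounded intensities, and the best way to let $l$ shrink with $\Delta$, also remain open.

## Appendix A. Preliminary estimates

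Let $Q_kf(x)=\mathbb E\{Wf(X_{s_k})\mid X_{s_{k-1}}=x\}$, where $W$ is the weight of step $k$, and let $Q_{k,n}=Q_{k+1}\cdots Q_n$. Put
$$\gamma_k^N(f)=\frac{\hat{\mathcal L}_k}N\sum_if(\tilde X_k^i),\qquad w(x)=1+|x|^4.$$
Let $V_k(f)$ be the variance of $\sum_iY_if(X_k^i)$, given everything up to and including the weighting at step $k$.

**Proposition 6.** *The following hold uniformly in $k\le n\le m$.*

*(a) $\|Q_{k,n}f\|_{BL}\le C\|f\|_{BL}$, and $\mathbb E\hat{\mathcal L}_k^p\le C_p$ for every $p\ge1$.*

*(b) $\mathbb E\gamma_n^N(f)=Q_{0,n}f(x_0)$. In particular $\mathbb E\gamma_n^N(w)\le C$. Moreover,*
$$0\le\operatorname{Var}\gamma_n^N(f)-\frac1{N^2}\sum_{k\le n}\mathbb E\big\{\hat{\mathcal L}_k^2V_k(Q_{k,n}f)\big\}\le\frac CN\|f\|_{BL}^2.\tag{8}$$

*(c) On a regular step started at $x$, let $\zeta=W-1+\Delta\lambda(x)$. For exact and local weights,*
$$\mathbb E|\zeta|\le C\Delta^{3/2}w(x),\qquad|\mathbb E\zeta^2-\Delta^2q(x)|\le C\Delta^{5/2}w(x),\qquad\mathbb E\zeta^4\le C\Delta^3w(x).$$
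*For exact weights, also $|\zeta|\le C\Delta$.*

*(d) $|Q^{\rm loc}_{k,n}f(x)-Q^{\rm ex}_{k,n}f(x)|\le C_p\Delta^p(1+|x|)^{2p}\|f\|_\infty$ for every $p\geq1$.*

*Proof.* (a) Two solutions driven by the same noise and started at $x,x'$ stay within $C|x-x'|$ of each other. If there are $\kappa$ Poisson points in all, the integrand defining $Q_{k,n}f$ is bounded and Lipschitz with constant $C^{1+\kappa}\|f\|_{BL}$, which has bounded mean. For the moments, use $\bar W^p\le N^{-1}\sum_iW_i^p$. Uniformly in the starting point, $\mathbb EW^p\le e^{C_p\Delta}$ on regular steps and $\mathbb EW^p\le C_p$ on the others.

(b) This is the usual martingale decomposition [4]. With $f_k=Q_{k,n}f$,
$$\gamma_k^N(f_k)-\gamma_{k-1}^N(f_{k-1})=\frac{\hat{\mathcal L}_{k-1}}N\sum_i\{W_if_k(X_k^i)-f_{k-1}(\tilde X_{k-1}^i)\}+\frac{\hat{\mathcal L}_k}N\sum_i(Y_i-\epsilon_i)f_k(X_k^i).\tag{9}$$
The two terms are successive martingale differences. The summands of the first are conditionally independent. On a regular step their variances are at most $C\Delta\|f\|_{BL}^2$, because $\mathbb E(W-1)^2$ and the transition covariance are $\mathcal O(\Delta)$. On the other steps they are at most $C\|f\|_{BL}^2$. Summing gives (8).

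(c) Let $\omega$ be the supremum of $|X_s-x|$ over the step, so that $\mathbb E\omega^p\le C_p\Delta^{p/2}(1+|x|)^p$. For exact weights, $|\zeta|\le C\Delta$ and $\mathbb E|\zeta|\le C\Delta(\mathbb E\omega+\Delta)$, which suffices.

For local weights, let $\kappa\sim\mathcal Po(l\Delta)$ be the number of points. If $\kappa=0$ then $\zeta=\mathcal O(\Delta^2)$, and in general $|\zeta|\le C^{1+\kappa}(\omega+\Delta^2)$. Since $\mathbb E\{C^\kappa;\kappa\ge j\}=\mathcal O(\Delta^j)$, the first and third bounds follow, and $\kappa\ge2$ contributes $\mathcal O(\Delta^3w)$ to $\mathbb E\zeta^2$. If $\kappa=1$, the inequality $0\le(1+z)^+-(1+z)\le z^2$ gives
$$\zeta=-\nabla\lambda(x)\cdot(X_\tau-x)/l+\mathcal O(\omega^2+\Delta^2).$$
As $\tau$ is uniform on the step, this case contributes $l\Delta\cdot|\nabla\lambda(x)|^2\Delta/(2l^2)+\mathcal O(\Delta^{5/2}w)$ to $\mathbb E\zeta^2$.

(d) Without the positive part, the local weight is unbiased. It can be negative only if $\kappa\ge1$ and $\omega\ge c$. Its negative part therefore has mean at most $C_p\Delta^{1+p}(1+|x|)^{2p}$. Now telescope over the steps. ∎

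## Appendix B. Proof of Lemma 1

*Step 1: an exact formula.* For a frequency $r\neq0$, put $\theta_i=\pi r\epsilon_i$. For a given ordering let $M_i=(S_{i-1}+S_i)/2$. The Fourier series of the fractional part gives, in $L^2(dU)$,
$$Y_i-\epsilon_i=\sum_{r\ne0}\frac{\sin\theta_i}{\pi r}\,e^{2\pi\mathrm i r(M_i+U)}.$$

Generate the ordering by placing the particles independently and uniformly on a circle of length one, cut at a fixed point. Fix $i\ne j$. The length $u$ of the arc from $i$ to $j$ is uniform. Given $u$, the indicators $\xi_n$ that the other particles lie on this arc are independent Bernoulli$(u)$ variables. Since $\sum_n\theta_n=0$,
$$2\pi r(M_j-M_i)=2\sum_{n\ne i,j}(\xi_n-u)\theta_n-(2u-1)(\theta_i+\theta_j).$$
Parseval's identity now yields
$$V=\sum_i\varphi_i^2\operatorname{Var}Y_i+\sum_{r\ne0}F_r,\qquad F_r=\frac1{\pi^2r^2}\int_0^1\sum_{i\ne j}\psi_i\psi_j\chi_{ij}\,du,\tag{10}$$
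where
$$\psi_i=\varphi_i\sin\theta_i\,e^{-\mathrm i(2u-1)\theta_i},\qquad\chi_{ij}=\prod_{n\ne i,j}\mathbb Ee^{2\mathrm i(\xi_n-u)\theta_n}.$$

*Step 2: proof of (4).* Put $p=u(1-u)$ and $A=\sum_n\sin^2\theta_n$. The $n$th factor of $\chi_{ij}$ has squared modulus $1-4p\sin^2\theta_n$, so $|\chi_{ij}|\le Ce^{-2pA}$. Also $(\sum_i|\psi_i|)^2\le\|\varphi\|^2A$, and $\int_0^1e^{-2pA}du\le C\min(1,1/A)$. Hence
$$|F_r|\le C\|\varphi\|^2\min(A,1)/r^2\le C\|\varphi\|^2\min(\rho^2,r^{-2}).\tag{11}$$
The sum over $r$ is at most $Ca\|\varphi\|^2$. Since $\operatorname{Var}Y_i\le\min(1,|\epsilon_i|)\le a$, (4) follows.

*Step 3: proof of (5).* Let $\Theta=\|\theta\|=\pi|r|\rho$ and
$$F_r^0=\frac{\langle\varphi,\theta\rangle^2}{\pi^2r^2}\int_0^1e^{-2p\Theta^2}du.$$
These terms sum to $\langle\varphi,\epsilon\rangle^2H(\rho)$ and also obey the last bound in (11). We may therefore assume that $\delta:=\pi\beta^{2/3}\le1$.

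By Cauchy–Schwarz, $\beta\ge\rho/(a\sqrt N)\ge N^{-1/2}$. So the first sum in (10) is at most $\sqrt N\rho\le\beta Na$. The frequencies $|r|>\beta^{-1/3}/a$ contribute at most $C\beta^{1/3}Na$ to either series.

For the remaining frequencies, $\sum_n\theta_n^4\le\delta^2\Theta^2$. Consequently
$$\sum_n|\theta_n|^3\le\delta\Theta^2,\qquad\theta_n^2\le\delta\Theta,\qquad\Theta\le\delta\sqrt N,\qquad A\ge\Theta^2/2,$$
the last because $\sin^2x\ge x^2-x^4/3$. Each factor of $\chi_{ij}$ differs from $e^{-2p\theta_n^2}$ by at most $Cp|\theta_n|^3$. Thus
$$|\chi_{ij}-e^{-2p\Theta^2}|\le C\delta(1+p\Theta^2).$$
The same difference is at most $Ce^{-p\Theta^2}$. Taking the geometric mean of the two bounds, it is at most $C\sqrt\delta\,e^{-p\Theta^2/4}$.

Next, $|\psi_i-\varphi_i\theta_i|\le2\theta_i^2$, so
$$\Big|\sum_{i\ne j}\psi_i\psi_j-\langle\varphi,\theta\rangle^2\Big|\le\Theta^2+4\sqrt N\Theta^3\le C\delta N\Theta^2.$$
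Integrating in $u$ gives $|F_r-F_r^0|\le C\sqrt\delta\,N\min(\rho^2,r^{-2})$. The sum over $r$ is at most $C\beta^{1/3}Na$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 3

Put $\alpha=\min(1,\Delta\sqrt N)$ and $v=\alpha/(N\Delta)$, which is the minimum in (6). Then $v\to0$ and $1/N=o(v)$.

*Step 1: uniform bounds.* By (4), the irregular steps contribute $\mathcal O(1/N)$ to (8). On a regular step let $\Xi^2=\sum_i(W_i-1)^2/(N\Delta^2)$. Then $\bar W\|\epsilon\|\le\Delta\sqrt N\,\Xi$. For $\|f\|_{BL}\le1$, (4) gives
$$\frac{\hat{\mathcal L}_k^2V_k(Q_{k,n}f)}{N\alpha}\le C\big(\hat{\mathcal L}_k^2+\hat{\mathcal L}_k\hat{\mathcal L}_{k-1}\Xi\big).\tag{12}$$
By Proposition 6(b,c), $\mathbb E\{\hat{\mathcal L}_{k-1}\Xi^2\}\le C\,\mathbb E\gamma_{k-1}^N(w)\le C$. Hölder's inequality and Proposition 6(a) then show that (12) is bounded in $L^{3/2}$. In particular, (8) gives $\operatorname{Var}\gamma_n^N(f)\le Cv$, uniformly in $n$.

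*Step 2: one step.* Fix $t\in(0,T)$, not an arrival time, and let $s_{k-1}<t\le s_k$. This step is eventually regular. All limits in this step are in probability.

Write $x_i=\tilde X_{k-1}^i$. By Step 1 and Proposition 6(b,d), both $\hat{\mathcal L}_{k-1}$ and $\hat{\mathcal L}_k$ tend to $\gamma_t(1)>0$. Likewise $N^{-1}\sum_if(x_i)\to\pi_t(f)$ for bounded Lipschitz $f$, and $N^{-1}\sum_iw(x_i)=\mathcal O_P(1)$.

We have $W_i-1=-\Delta\lambda(x_i)+\zeta_i$, with conditionally independent $\zeta_i$. By Proposition 6(c),
$$\frac1{N\Delta}\sum_i|\zeta_i|\to0,\qquad\frac1{N\Delta^2}\sum_i\zeta_i^2\to\pi_t(q).$$
For the second limit, note that the conditional variance is $\mathcal O(1/N)$ for exact weights and $\mathcal O_P(1/(N\Delta))$ for local weights.

Let $\varphi_i=Q_{k,m}1(X_k^i)$. The functions $Q_{k,m}1$ are uniformly bounded and Lipschitz and converge to $h_t$, so $N^{-1}\sum_i|\varphi_i-h_t(x_i)|\to0$. Since $\bar W\to1$,
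$$\frac{\|\epsilon\|^2}{N\Delta^2}\to\sigma_t^2,\qquad\frac{\langle\varphi,\epsilon\rangle}{N\Delta}\to-\operatorname{Cov}_{\pi_t}(\lambda,h_t).$$
Here $\sigma_t>0$, because $\pi_t$ has a positive density and $\lambda$ is not constant.

Finally, $\sum_i\epsilon_i^4$ is $\mathcal O(N\Delta^4)$ for exact weights and $\mathcal O_P(N\Delta^3)$ for local weights. The quantity $\beta^2$ of Lemma 1 is accordingly $\mathcal O_P(\Delta^2+1/N)$ or $\mathcal O_P(\Delta+1/(N\Delta))$, and tends to zero. By (3) and continuity, $H(z\rho)/H(\rho)\to1$ as $z\to1$, uniformly in $\rho$. So (5) and (1) give
$$\frac{\hat{\mathcal L}_k^2V_k(Q_{k,m}1)}{N\alpha\mathcal L^2}-\frac\Delta v\,c_t^2H(\sigma_t\Delta\sqrt N)\to0.\tag{13}$$

*Step 3: summation.* The first term of (13) is bounded in $L^{3/2}$. By (3), the second is at most $Cc_t^2\max(1,\sigma_t)/\sigma_t^2$. This is bounded uniformly in $t$, since $|c_t|\le C\min(1,\sigma_t)$ by (1). We may therefore take expectations in (13) and integrate over $t$. By (8),
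$$\mathrm{rVar}=\Delta\int_0^Tc_t^2H(\sigma_t\Delta\sqrt N)\,dt+o(v).$$
As $t\uparrow T$, $(1-h_t)/(T-t)\to\lambda$ boundedly and locally uniformly. Hence $c_t\sim-(T-t)\operatorname{Var}_{\pi_T}(\lambda)$, and $c_t\neq0$ on an interval. By (3) the main term is then $\asymp v$. This proves (6), and (7) follows by dominated convergence. ∎

*Proof of Corollary 3.* Pass to a subsequence along which the ratio tends to its upper limit and $\Delta\sqrt N$ converges in $[0,\infty]$. For every $t>0$ we have $\sigma_t^{\rm loc}>\sigma_t^{\rm ex}$. If the limit of $\Delta\sqrt N$ is finite and positive, the claim follows from (6) and the strict monotonicity of $H$. Otherwise it follows from (7).

By Step 3, the upper limit is at most $C\int_0^Tc_t^2\max(1,\sigma_t^{\rm loc})/(\sigma_t^{\rm loc})^2\,dt$, where $C$ comes from (3) and the exact filter and does not depend on $l$. As $l\downarrow0$, $\sigma_t^{\rm loc}\to\infty$ and the integral tends to zero by bounded convergence. ∎

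## Appendix D. Proof of Theorem 4

We use (8) with $f=1$ and $n=m$, so that $\varphi_i=h_{s_k}(X_k^i)$ is bounded. In both versions, the arrival steps contribute $\mathcal O(1/N)$, by (4).

At any other step, call a particle *hit* if it has a Poisson point. The number $K$ of hit particles is independent of the past and binomial, with mean at most $N\Lambda\Delta$. Also $\hat{\mathcal L}_k\le C$. The other particles have weight $1\ge\bar W$, so their $Y_i$ are non-negative. Since $Y_i\ge-1$ and $\sum_iY_i=0$, we get $\sum_i|Y_i|\le2K$ in any order. Thus
$$\mathbb EV_k(h_{s_k})\le C\,\mathbb EK^2\le C(N\Delta+N^2\Delta^2).$$
Summing over the $\mathcal O(1/\Delta)$ steps proves (b).

For (a) it suffices to show that $V_k(h_{s_k})\le CK$. If $K>N/2$, this follows from (4). Otherwise $\bar W\ge1/2$, and the particles that are not hit have $Y_i\in\{0,1\}$.

Condition on $U$ and on the place of each hit particle in the shuffled list. This fixes the offspring number at every place, because the remaining particles have equal weights. Those among them with $Y_i=1$ form a simple random sample of size at most $K$. So the conditional variance of $\sum_iY_i\varphi_i$ is at most $CK$. Its conditional mean is
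$$\sum_{i\text{ hit}}Y_i(\varphi_i-\bar\varphi),$$
where $\bar\varphi$ is the average over the particles that are not hit. This sum has at most $K$ non-zero coefficients, so its variance is at most $CK$ by (4). ∎

## Appendix E. Proof of Theorem 5

Differentiation under the expectation shows that $h_t'(x)$ is continuous near $(0,x_0)$. Choose a compact interval $J$ centred at $x_0$ on which $|\lambda'|\ge c$ and $|h_t'|\ge c$ for all small $t$. Let $\tau=\vartheta/\log N$ for a small constant $\vartheta$, and $K=\lfloor\tau/\Delta\rfloor$.

Only the steps $k\le K$ are used. For large $N$ they precede every arrival, and on them
$$\tfrac12\le\hat{\mathcal L}_k\le1,\qquad|\epsilon_i|\le C\Delta,\qquad Y_i\in\{0,\operatorname{sign}\epsilon_i\},\qquad\mathbb E_U|Y_i|=|\epsilon_i|,$$
where $\mathbb E_U$ averages over $U$ alone.

By unbiasedness, for $F\ge0$,
$$\mathbb E\sum_iF(\tilde X_{k-1}^i,X_k^i)\le2N\,\mathbb EF(X_{s_{k-1}},X_{s_k}).$$
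This has two consequences. First, if $\vartheta$ is small enough, Gaussian tails show that the event $\Omega_k$ that all the $X_k^i$ lie in $J$ has probability at least $1-N^{-5}$. Second,
$$z_i:=\frac{|W_i-1+\Delta\lambda(X_k^i)|}{\Delta}\quad\text{satisfies}\quad\mathbb E\sum_iz_i^2\le CN\Delta.\tag{14}$$

Define
$$D_k=\sum_iY_ih_{s_k}(X_k^i),\qquad\mathcal B=N^{5/4}+\sum_{k\le K}\mathbb ED_k^2.$$
We have $|\mathbb E_UD_k|\le CN\Delta$ and $N^2\Delta\le N^{5/4}$. So (8) gives $\operatorname{Var}\hat{\mathcal L}_m\ge(\mathcal B-CN^{5/4})/(4N^2)$, and it suffices to prove
$$\mathcal B\ge cN^{4/3}(\log N)^{-8/3}.\tag{15}$$
We may assume that $\mathcal B\le N^{4/3}$.

*Step 1: $D_k$ dominates the other resampling errors.* Let $\|f\|_{BL}\le C$. Let $\mathcal I$ be a partition of the list into intervals, chosen before $U$ is drawn. We claim that
$$\mathbb E\sum_{I\in\mathcal I}\Big(\sum_{i\in I}Y_if(X_k^i)\Big)^2\le C\,\mathbb ED_k^2+C\Delta N^{5/4}.\tag{16}$$
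The sum over $I$ is at most $CN\sum_i|Y_i|$, so $\Omega_k^c$ contributes at most $C\Delta N^{-3}$.

On $\Omega_k$, put $\lambda^*=(1-\bar W)/\Delta$, and let $x^*$ be the point of $J$ at which $\lambda$ is closest to $\lambda^*$. The number $\bar W\epsilon_i/\Delta$ is within $z_i$ of $\lambda^*-\lambda(X_k^i)$. Hence $\epsilon_i$ has the sign of $\lambda(x^*)-\lambda(X_k^i)$, except possibly when $|X_k^i-x^*|\le Cz_i$.

Both $\lambda$ and $h_{s_k}$ are monotone on $J$. Apart from those exceptions, the terms $Y_i\{h_{s_k}(X_k^i)-h_{s_k}(x^*)\}$ therefore have a common sign. Their sum over all $i$ is $D_k$, because $\sum_iY_i=0$. It follows that
$$\sum_i|Y_i|\,|X_k^i-x^*|\le C|D_k|+C\sum_i|Y_i|z_i.$$
By Cauchy–Schwarz and (14), the last sum has second moment at most $\mathbb E\{\sum_iz_i^2\sum_i|\epsilon_i|\}\le CN^2\Delta^2$. This proves (16) with $f-f(x^*)$ in place of $f$.

For the constant $f(x^*)$, note that $\sum_{i\in I}Y_i$ telescopes in (2) to a rounding of its mean $e_I=\sum_{i\in I}\epsilon_i$. Its second moment over $U$ is at most $|e_I|+e_I^2$. The sum of these over $I$ is at most $C(N\Delta+N^2\Delta^2)$, and (16) follows.

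*Step 2: the range of $S$.* As in [2], label each particle by the index $\mathrm{anc}(i)$ of its ancestor at time zero. These labels are non-decreasing along the list. Fix $k\le K$. For an interval $I$ of labels, put
$$Z_I(f)=\hat{\mathcal L}_{k-1}\sum_{\mathrm{anc}(i)\in I}f(X_k^i)-|I|\,\Gamma(f),\qquad\Gamma(f)=\mathbb E\Big\{e^{-\int_0^{s_{k-1}}\lambda(X_s)ds}f(X_{s_k})\Big\}.$$
Decompose $Z_I(f)$ into martingale differences as in (9), keeping only the particles with labels in $I$. Now sum the second moments over any fixed partition of the labels into intervals. The moves and weightings contribute at most $CN$, and the resampling steps are bounded by (16). So, for $\|f\|_{BL}\le C$,
$$\sum_I\mathbb EZ_I(f)^2\le C\mathcal B.\tag{17}$$

Let $Z^*=\max_j\{|Z_{[1,j]}(1)|+|Z_{[1,j]}(\lambda)|\}$. Each $[1,j]$ is a disjoint union of dyadic intervals, at most one of each length. Cauchy–Schwarz and (17) at each length give the Rademacher–Menshov bound [5]
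$$\mathbb E(Z^*)^2\le C(\log N)^2\mathcal B.$$

Each label is carried by at most $2(1+2Z^*)$ particles. With $\bar\lambda=\Gamma(\lambda)/\Gamma(1)$,
$$\hat{\mathcal L}_{k-1}\sum_{\mathrm{anc}(i)\le j}\{\lambda(X_k^i)-\bar\lambda\}=Z_{[1,j]}(\lambda)-\bar\lambda Z_{[1,j]}(1).$$
Hence all partial sums of $\lambda(X_k^i)-\bar\lambda$ along the list are bounded by $C(1+Z^*)$. The partial sums $P_i$ of $W_i-1+\Delta\bar\lambda$ are then bounded by $C\Delta(1+Z^*+\sum_nz_n)$, and $\bar WS_i=P_i-(i/N)P_N$. By (14), $\mathbb E\sum_nz_n\le CN\sqrt\Delta\le C\sqrt{\mathcal B}$. The range $R_k=\max_iS_i-\min_iS_i$ therefore satisfies
$$\mathbb ER_k\le C\Delta(\log N)\sqrt{\mathcal B}.\tag{18}$$

*Step 3: the mean of $D_k$.* Let $K/2\le k\le K$ and $\nu=\Gamma/\Gamma(1)$. Up to an error $CN^{-1}\sum_iz_i$, the quantity $-\bar W\,\mathbb E_UD_k/(N\Delta)$ is the empirical covariance of $\lambda$ and $h_{s_k}$ over the $X_k^i$. Apply (17) with $I=[1,N]$ to the functions $1$, $\lambda$, $h_{s_k}$ and $\lambda h_{s_k}$. As $\mathcal B\le N^{4/3}$, this quantity is within $CN^{-1/3}$, in $L^1$, of
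$$\operatorname{Cov}_\nu(\lambda,h_{s_k})=\frac12\iint\{\lambda(x)-\lambda(y)\}\{h_{s_k}(x)-h_{s_k}(y)\}\,\nu(dx)\nu(dy).$$
On $J\times J$ the integrand has constant sign and modulus at least $c(x-y)^2$. The measure $\nu$ has density between $1/2$ and $2$ with respect to the law of $X_{s_k}$. That law is Gaussian with variance $\asymp\tau$, and gives $J^c$ mass at most $N^{-5}$. So the covariance has modulus at least $c\tau$, and for large $N$
$$\mathbb E|\mathbb E_UD_k|\ge cN\Delta\tau.\tag{19}$$

*Step 4: conclusion.* All the $Y_i$ vanish unless an integer lies between $\min_iS_i+U$ and $\max_iS_i+U$. This has probability at most $R_k$ over $U$. Two applications of Cauchy–Schwarz give
$$\big(\mathbb E|\mathbb E_UD_k|\big)^2\le\mathbb ER_k\cdot\mathbb ED_k^2.$$
Insert (18) and (19), and sum over $K/2\le k\le K$:
$$\mathcal B\ge c\,\frac\tau\Delta\cdot\frac{(N\Delta\tau)^2}{\Delta(\log N)\sqrt{\mathcal B}}\ge\frac{cN^2}{(\log N)^4\sqrt{\mathcal B}}.$$
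This is (15). ∎
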